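# Reciprocity in CRL: From Block Disentanglement to Joint Angles in Unlabeled Video

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) asks when the variables of a system can be recovered from high-dimensional observations without labels. Guarantees for individual variables typically give each variable a mechanism, or a noise source, of its own. Robots do not work this way: a torque at one joint instantly accelerates the others, by amounts that depend on the pose. The natural fallback is to recover the joints only as a block. This paper shows that the off-target effects themselves identify the individual joints, because they are *reciprocal*: the inertia matrix is symmetric. For serial arms with at least six joints, almost every geometry and almost all inertial parameters, continuous-time videos from **two** environments with different motor noise levels determine every joint angle up to scale and offset. They also determine the order of the kinematic chain. The rendering, control policies, nuisance dynamics and latent dimension are all unknown. For generic nonparametric inertia matrices we find the exact thresholds. Four joints are needed and suffice under additive motor noise, and five under arbitrary state-dependent noise levels. Without reciprocity, only the block is identifiable.

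## 1 Introduction

The state of a physical system is often available only through a camera. CRL seeks to recover that state from the variation in unlabeled data (Schölkopf et al., 2021). A basic test case is to read the joint angles of a robot arm from videos of the arm in motion.

Acartürk et al. (2026) recently studied this problem. They prove that multi-node soft interventions identify the intervened variables as a block, that is, up to a diffeomorphism. They then apply the resulting objective to videos of a six-joint arm. These videos depart from their theory in three ways: frames are dependent (V1), joints other than the targeted one also move (V2), and the latent dimension is not matched (V3). They leave identifiability under these conditions open. In their experiment the block consists of all six joints, so even exact block recovery would not isolate a single angle.

**The off-target gap.** Off-target motion is a consequence of mechanics. A torque $u$ produces the acceleration $M(q)^{-1}u$, where the inertia matrix $M(q)$ is dense and depends on the pose $q$. This coupling is instantaneous, cyclic and not necessarily small. If it could be an arbitrary matrix, every reparameterization of the joints would explain the videos equally well. But it is symmetric: the effect of motor $i$ on joint $j$ equals the effect of motor $j$ on joint $i$. We turn this fact into an identifiability principle in two steps.

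- **Theoretical bridge:** We reduce identifiability to the uniqueness of solutions of a differential equation for the encoder. The equation says that the latent score difference matrix is *symmetric*, where earlier work asks it to be diagonal or supported on a block. We give a rank condition, checkable from the videos, that ensures uniqueness.
- **Mechanical bridge:** We prove that rigid-body arms generically satisfy this condition once they have six joints. For generic nonparametric couplings, we determine exactly how many joints are needed.

Together, these steps give exact recovery of individual joints in a continuous-time model in which the analogues of V1–V3 all hold at once.

## 2 Preliminaries

**Latent mechanical model.** The latent state is $Z=(Q,W)\in\mathcal Z=\mathcal Q\times\mathcal W$. The **active block** $Q$ holds $m\ge2$ joint coordinates, and $W$ holds $n-m\geq 0$ **nuisance** coordinates. The sets $\mathcal Q\subseteq\mathbb R^m$ and $\mathcal W\subseteq\mathbb R^{n-m}$ are open and connected. In the true model $\mathcal Q$ is convex, for example a box of joint limits. A video is the path $X_t=f(Z_t)$, $0\le t<T$, where $f:\mathcal Z\to\mathbb R^d$ is a smooth embedding and $T>0$ is a stopping time.

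In environment $k\in[K]$, the velocity $V=\dot Z$ satisfies

$$
\Theta(Z_t)\,dV_t=u^{(k)}_t\,dt+S^{(k)}(Z_t)\,dB_t,\qquad 
\Theta(z)=\begin{bmatrix}M(q)&0\\ \Theta_{21}(z)&\Theta_{22}(z)\end{bmatrix}. \tag{1}
$$

Here $B$ is a standard Brownian motion, $\Theta$ is smooth and invertible, and $M(q)$ is **symmetric positive definite**. The first $m$ rows are the equations of motion of a fully actuated mechanism with noisy motors.

The force $u^{(k)}$ is any progressively measurable process with locally integrable paths. It contains the control policy, gravity, friction and Coriolis forces. It may depend on the past, on hidden goals and on $W$, and it may differ arbitrarily between environments.

**Interventions.** Environments also differ in their motor noise:

$$S^{(k)}=\operatorname{diag}\big(\sigma^{(k)}_1,\dots,\sigma^{(k)}_m,1,\dots,1\big).$$

We consider two model classes. Under **additive noise**, the $\sigma_i^{(k)}$ are positive constants. Under **state-dependent noise**, they are arbitrary smooth positive functions of $z$. Every model is required to satisfy the following.

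- *(A1) Coverage.* In each environment, every nonempty open subset of $\mathcal Z$ is visited with positive probability.
- *(A2) Separation.* Let $\rho_i=(\sigma_i^{(k)}/\sigma_i^{(1)})_{k\in[K]}$. At a dense set of states, $\rho_1,\dots,\rho_m$ and $(1,\dots,1)$ are pairwise distinct.

Episodes whose initial states have full support satisfy (A1). Condition (A2) can hold with $K=2$ for any $m$.

**Identifiability.** All parts of the model are unknown, including $m$ and $n$.

**Definition 1 (Equivalent models).** Two models of the same class are *equivalent* if they have the same observation manifold $f(\mathcal Z)=\hat f(\hat{\mathcal Z})$ and the same law of videos in every environment. We write $(\hat Q,\hat W)=\hat f^{-1}(X)$.

**Weakened assumptions.** Interventions need not be atomic or hard, and frames need not be independent. The active block need not be ancestrally closed, since nuisance variables may push the arm and be pushed by it. The competing model is not required to be a robot: its $\hat M$ can be any smooth symmetric positive definite matrix function.

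## 3 Theoretical Bridge: From Sparse to Symmetric Scores

Regard the first $m$ rows of $\Theta$ as one-forms,

$$\theta_i=\sum_{j=1}^m M_{ij}(q)\,dq_j .$$

These forms play the role of score differences. In a Gaussian (Euler) step of (1), adding a torque $\delta$ to motor $i$ changes the score of the velocity increment by $\delta\theta_i/(\sigma_i^{(k)})^2$. Up to column scaling, the score difference matrix is therefore $M$. In new coordinates $h(q)$ with Jacobian $J_h$, it becomes $J_h^{-\top}M$. This matrix is symmetric exactly when

$$
MJ_h\ \text{ is symmetric},\qquad\text{equivalently}\qquad \sum_{i=1}^m\theta_i\wedge dh_i=0. \tag{2}
$$

The maps $h=\gamma q+b$, with $\gamma\in\mathbb R$ and $b\in\mathbb R^m$, always solve (2).

**Definition 2 (Rigidity).** $M$ is *rigid* if these are the only smooth solutions of (2) on every connected open subset of $\mathcal Q$. It is *strongly rigid* if, on every open subset, symmetry of $M\Lambda J_h$ forces $J_h$ to be diagonal. Here $\Lambda$ is any smooth invertible diagonal matrix function and $h$ is any smooth map with invertible Jacobian.

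**Theorem 1 (Identifiability under reciprocity; cf. Appendix B.1 for proof).** *Every model equivalent to the true one has $\hat n=n$ and $\hat m=m$, and $\hat Q$ is a diffeomorphic function of $Q$. Moreover:*

1. *Under additive noise, if $M$ is rigid, there are a permutation $\pi$ and constants $a_i\ne0$, $b_i$, $\gamma>0$ with*
$$\hat Q_{\pi(i)}=a_iQ_i+b_i,\qquad \hat M_{\pi(i)\pi(j)}(\hat Q)=\gamma\, M_{ij}(Q)/(a_ia_j).$$
2. *Under state-dependent noise, if $M$ is strongly rigid, then $\hat Q_{\pi(i)}=\phi_i(Q_i)$ for a permutation $\pi$ and scalar diffeomorphisms $\phi_i$.*

The substance of the problem is thus to establish rigidity. Equation (2) is overdetermined for large $m$, and differentiating it once gives a pointwise test.

**Definition 3 (Reciprocal rank diversity).** $M$ satisfies *reciprocal rank diversity* at $q$ if the only symmetric matrices $H$ with

$$
\sum_{i,j}H_{ij}\,\theta_i\wedge d\theta_j=0\quad\text{at }q \tag{3}
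$$

are the multiples of $M(q)^{-1}$.

**Proposition 1 (cf. Appendix B.2).** *If reciprocal rank diversity holds on a dense subset of $\mathcal Q$, then $M$ is rigid.*

System (3) has $\binom m3$ equations in $\binom{m+1}2$ unknowns. The condition can therefore hold only for $m\ge6$, and at $m=6$ it asks a $20\times21$ matrix to have full rank.

The next statement shows that the hypotheses cannot be dropped.

**Proposition 2 (Limits; cf. Appendix B.2).** *Let $\phi$ be a diffeomorphism of $\mathcal Q$ onto its image. In each of the following cases, some equivalent model has $\hat Q=\phi(Q)$.*

1. *$M\Lambda J_\phi$ is symmetric positive definite for a smooth positive diagonal $\Lambda(q)$, with $\Lambda=I$ under additive noise.*
2. *$\phi$ is arbitrary, and $\hat M$ is only required to be invertible.*
3. *$\phi$ is arbitrary, the noise is additive, and $K=1$, so that (A2) is dropped.*

Hence block disentanglement is the exact limit without reciprocity, and two environments are the minimum.

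**Comparison to existing results.** Acartürk et al. (2026) obtain the block from at least $m$ interventional environments, assuming independent samples, known $n$ and ancestral closure. The closest elementwise result is due to Wang et al. (2026a). They identify a latent diffusion up to a monomial affine map from two constant diagonal noise covariances. Our first step, simultaneous diagonalization of quadratic variations, follows their argument. In their model each noise source drives one coordinate, so the diagonalizing forms are already the differentials of the latent variables. Here those forms are the $\theta_i$, which mix all joints in an unknown, pose-dependent way. Recovering $q$ from them is the problem we solve.

Neither theorem contains the other. If $M$ is constant, every $h=M^{-1}\nabla\psi$ solves (2). Within our larger model class, identifiability comes from the pose dependence of the coupling.

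## 4 Mechanical Bridge: Rigidity of Robot Arms and Generic Couplings

### 4.1 Robot Arms

Consider a fixed-base serial arm with $m$ revolute joints. Its geometry consists of link lengths, offsets, and the twist angles between consecutive axes. Its inertia matrix is linear in $11m$ *inertial parameters*: the mass, first moment and rotational inertia of each link, and the reflected rotor inertia of each motor (Featherstone, 2008). The physically realizable parameters have nonempty interior in $\mathbb R^{11m}$.

These matrices form a finite-dimensional and highly structured family. For instance, none depends on $q_1$. A statement about generic matrix functions says nothing about them, so they need their own theorem.

**Theorem 2 (Robot arms are rigid; cf. Appendix B.3 for proof).** *Let $m\ge6$. There is a closed null set of twist angles, containing no arm whose twists are all right angles, such that the following holds. Take twists outside this set and any link lengths and offsets. Then, for all inertial parameters outside a proper algebraic set:*

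1. *reciprocal rank diversity holds on a dense open set of poses;*
2. *$M_{ii}$ depends on $q_j$ if and only if $j>i$.*

Theorems 1 and 2 and Proposition 1 combine into our main conclusion.

**Corollary 1 (Label-free joint estimation).** *For such an arm under additive motor noise, the laws of videos in two environments determine every joint angle up to scale and offset. They also determine the order of the joints in the chain, and the inertia matrix in the recovered coordinates up to a common factor.*

Right-angle twists include the geometry of the Franka Panda used by Acartürk et al. (2026), with its seventh joint either locked or free.

### 4.2 Generic Couplings

For nonparametric $M$ we can handle fewer joints and arbitrary state-dependent noise levels.

**Theorem 3 (Exact thresholds; cf. Appendix B.4 for proof).**

1. *There is $N=N(m)$ with the following property. Let $M_0$ be any smooth symmetric matrix function on $\mathcal Q$. For almost every symmetric matrix polynomial $P$ of degree at most $N$ for which $M=M_0+P$ is positive definite, $M$ is rigid if $m\ge4$, and strongly rigid if $m\ge5$.*
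2. *Let $M$ be real-analytic, with $M(q_0)$ outside a certain proper algebraic set. Suppose that $m\le3$ and the noise is additive, or that $m\le4$ and the noise is state-dependent. Then arbitrarily close to $q_0$ there is a ball $U$ such that no model with inertia $M$ and $\mathcal Q=U$ is elementwise identifiable.*

### 4.3 Methodology

Under additive noise the proofs give a two-stage procedure at the population level. First, simultaneously diagonalize the local covariances of the pixel velocity in the $K$ environments. This yields $m$ and the forms $\tilde\theta_i=\pm\theta_i/\sigma^{(1)}_i$ on the observation manifold (Lemma 1). Second, minimize

$$
\mathcal L(h)=\mathbb E\,\Big\|\sum_{i=1}^m\tilde\theta_i\wedge dh_i\Big\|^2 \tag{4}
$$

over smooth encoders $h:f(\mathcal Z)\to\mathbb R^m$ of unit total variance. The expectation is under any distribution with full support under which $Q$ has finite variance.

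If $M$ is rigid, the zeros of $\mathcal L$ are exactly the encoders $h_i=\pm\gamma\sigma_i^{(1)}Q_i+b_i$. Indeed, contracting $\sum_i\tilde\theta_i\wedge dh_i=0$ with $\partial/\partial w_j$ gives $\sum_i(\partial h_i/\partial w_j)\,\tilde\theta_i=0$. So $h$ does not depend on $w$, and Definition 2 applies.

The objective is quadratic in $h$ and involves no decoder or bottleneck dimension. Over a linear class of features, minimizing it is a generalized eigenvalue problem.

## 5 Concluding Remarks

Off-target effects are usually treated as a violation of the intervention model. In mechanical systems they obey a symmetry, and this symmetry generically splits the active block into its individual coordinates. The cost in data is two environments, with no assumption on the policy. Natural next steps are finite-sample guarantees at a finite frame rate, and strong rigidity of rigid-body arms.

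## A Related Work and Limitations

**Identifiable CRL.** Paired atomic hard interventions give elementwise recovery under nonlinear mixing (von Kügelgen et al., 2023; Varıcı et al., 2025). Imposing a structural constraint on the latent score difference matrix is the approach of Varıcı et al. (2025). Results for general environments rely on conditional independences or noise models, and use a number of environments that grows with the dimension (Zhang et al., 2024; Ng et al., 2025). Lippe et al. (2023) treat acyclic instantaneous effects using interventions with known targets. The use of local covariances to unmix latent Itô processes goes back to Singer and Coifman (2008).

**Mechanics from video.** Zhong and Leonard (2020) learn Lagrangian dynamics from images with a coordinate-aware autoencoder. Wang et al. (2026b) study identifiability of parametric scalar laws from video. Reciprocity is classical in systems theory (Willems, 1972; Cortés et al., 2005), where the outputs conjugate to the inputs are observed. Here those outputs are the unknowns. To our knowledge, reciprocity has not previously been used to identify a latent representation.

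**Limitations.**

- The results concern population laws, continuous time, Brownian motor noise and an injective noiseless rendering. This idealizes the finite-frame simulation of Acartürk et al. (2026). We report no experiments.
- Theorem 2 establishes rigidity, not strong rigidity, and only for $m\geq 6$.
- Its exceptional sets may contain arms with parallel consecutive axes or without rotor inertia. For a given arm, analyticity reduces the question to checking (3) at one generic pose.

## B Proofs

We use one elementary fact repeatedly.

**Fact 1.** *If $m\ge2$ and $J_h=\gamma(q)I$ on a connected open set, then $\gamma$ is constant.*

Indeed, for $b\ne a$ we have $\partial_a\gamma=\partial_a\partial_bh_b=\partial_b\partial_ah_b=0$.

### B.1 Proof of Theorem 1

The map $\tau=\hat f^{-1}\circ f$ is a diffeomorphism, so $\hat n=n$. We use it to regard all hatted objects as defined on $\mathcal Z$.

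**Lemma 1.** *We have $\hat m=m$. Near each point of a dense open set, there are a permutation $\pi$ and nonvanishing smooth functions $\lambda_i$ with $\hat\theta_{\pi(i)}=\lambda_i\theta_i$ for $i\le m$. Under additive noise this holds on all of $\mathcal Z$, with constant $\pi$ and $\lambda_i$.*

*Proof.* We have $\dot X=J_f(Z)V$, and $J_f(Z_t)$ is $C^1$ in $t$. Hence the quadratic variation of $\dot X$ in environment $k$ is

$$\int_0^t\big(J_f\,\Theta^{-1}(S^{(k)})^2\,\Theta^{-\top}J_f^\top\big)(Z_s)\,ds .$$

Quadratic variation is an almost sure limit of sums along a suitable sequence of partitions. It is therefore the same function of the video in both models. By continuity, the two integrands agree along almost every path. By (A1), they agree everywhere.

Inverting these tensors on the tangent spaces, the two models have the same quadratic forms

$$
\Pi_k=\sum_{i\le m}\big(\theta_i/\sigma_i^{(k)}\big)^2+\sum_{j>m}\theta_j^2 ,
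$$

where $\theta_1,\dots,\theta_n$ are the rows of $\Theta$. Let $Y_1,\dots,Y_n$ be the dual frame. The operators $\Pi_k^{-1}\Pi_1$ are diagonal in this frame. Their eigenvalues are $(\rho_i)_k^2$ on $Y_i$ for $i\le m$, and $1$ on the other vectors.

Work on the dense open set where (A2) holds for both models. There, the joint eigenspaces whose eigenvalues are not all $1$ are exactly the lines $\mathbb RY_i$, $i\le m$. Thus $\hat m=m$, and a permutation $\pi$ is defined by $\hat\rho_{\pi(i)}=\rho_i$.

Project onto $\mathbb RY_i$ along the other joint eigenspaces and apply $\Pi_1$. The result is the form $(\theta_i/\sigma_i^{(1)})^2$. Consequently,

$$\hat\theta_{\pi(i)}=\pm\big(\hat\sigma^{(1)}_{\pi(i)}/\sigma^{(1)}_i\big)\,\theta_i .$$

The permutation and signs are locally constant by continuity. Under additive noise, (A2) holds everywhere on the connected set $\mathcal Z$, so they are constant. ∎

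*The block.* The forms $\theta_1,\dots,\theta_m$ have the same span as $dq_1,\dots,dq_m$, and likewise in the hatted model. By Lemma 1, $\partial\hat q/\partial w=0$ on a dense set, hence everywhere. Since $\mathcal W$ is connected, $\hat q$ is a function of $q$. The same argument applies to $\tau^{-1}$, so this function is a diffeomorphism.

Since $\hat M$ is symmetric, $\sum_i\hat\theta_i\wedge d\hat q_i=0$. Lemma 1 turns this into

$$
\sum_i\lambda_i\,\theta_i\wedge d\hat q_{\pi(i)}=0. \tag{5}
$$

*Part 1.* The $\lambda_i$ are constant, so $h_i=\lambda_i\hat q_{\pi(i)}$ solves (2). Rigidity gives $J_h=\gamma I$, and $\gamma\neq0$ because $J_h$ is invertible. So $\hat q_{\pi(i)}=a_iq_i+b_i$ with $a_i=\gamma/\lambda_i$. Comparing coefficients in $\hat\theta_{\pi(i)}=\lambda_i\theta_i$ gives the formula for $\hat M$. Its diagonal entries show that $\gamma>0$.

*Part 2.* Fix $w$, and put $h_i=\hat q_{\pi(i)}$ and $\Lambda=\operatorname{diag}(\lambda_i)$. Then (5) says that $M\Lambda J_h$ is symmetric, so $J_h$ is diagonal. Hence $\partial\hat q/\partial q$ is a monomial matrix on a dense set. It is continuous and invertible, so it is monomial everywhere, with a constant pattern. The slices $\{q_i=\text{const}\}$ of $\mathcal Q$ are convex, so each $\hat q_{\pi(i)}$ is a function of $q_i$ alone. Its derivative does not vanish. ∎

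### B.2 Proofs of Propositions 1 and 2

*Proposition 1.* Let $h$ solve (2). Then $H=J_hM^{-1}=M^{-1}(MJ_h)M^{-1}$ is symmetric, and $dh_j=\sum_iH_{ji}\theta_i$. Applying $d$ to (2) gives $\sum_jd\theta_j\wedge dh_j=0$, which is (3). So $J_h=HM$ is scalar on a dense set, hence everywhere. Fact 1 finishes the proof. ∎

*Proposition 2.* Put $\hat Z=(\phi(Q),W)$ and $\hat f(\hat Z)=f(Z)$, so that the videos are unchanged. The new joint velocity satisfies $d\hat V^q=J_\phi\,dV^q+(\cdots)\,dt$. Thus (1) holds for $\hat Z$ with a new force and with $MJ_\phi^{-1}$ in place of $M$. This proves case 2.

In case 1, multiply the first $m$ rows by $\Lambda$. The new inertia matrix

$$\hat M=\Lambda MJ_\phi^{-1}=J_\phi^{-\top}(M\Lambda J_\phi)^\top J_\phi^{-1}$$

is symmetric positive definite. The noise levels become $\lambda_i\sigma_i^{(k)}$, so (A2) is preserved.

In case 3, take the polar decomposition $\operatorname{diag}(\sigma_i^{(1)})^{-1}MJ_\phi^{-1}=O\hat M$, with $O$ orthogonal. Multiply the first $m$ rows by $O^\top\operatorname{diag}(\sigma_i^{(1)})^{-1}$. The rotated noise is a standard Brownian motion by Lévy's characterization, and the new inertia matrix is $\hat M$. ∎

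### B.3 Proof of Theorem 2

Write $d\theta_l=\sum_{a<b}C_{l;ab}\,dq_a\wedge dq_b$, where $C_{l;ab}=\partial_aM_{lb}-\partial_bM_{la}$. Substituting $J=HM$, reciprocal rank diversity says that the following linear system has only scalar solutions $J$:

$$
MJ\text{ is symmetric},\qquad 
F_{abc}:=\sum_l\big(J_{la}C_{l;bc}-J_{lb}C_{l;ac}+J_{lc}C_{l;ab}\big)=0\quad(a<b<c). \tag{6}
$$

Restrict (6) to trace-free $J$, and let $\mathcal D$ be the sum of the squares of its maximal minors. Then $\mathcal D$ is polynomial in the inertial parameters, and analytic in the pose and the twists. We need one point with right-angle twists at which $\mathcal D\neq0$. That point need not be physically realizable.

**Step 1: Rotational inertia.** Set all masses and first moments to zero, so that lengths and offsets play no role. Let $s_i(q)\in\mathbb R^3$ be the unit direction of axis $i$. Let $G_j(q)$ be the sum of the rotational inertias of links $j,\dots,m$ in the world frame, and let $r_i$ be the rotor inertias. Link $t$ has angular velocity $\sum_{i\le t}s_i\dot q_i$, so

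$$M_{ij}=r_i\delta_{ij}+s_i^\top G_js_j\qquad(i\le j).$$

At a fixed pose, $G_1,\dots,G_m$ can be arbitrary symmetric matrices. Joint $a$ rotates the links and axes of index at least $a$ about $s_a$. Hence, for $i\le j$,

$$
\partial_aM_{ij}=\begin{cases}0,&a\le i,\\ (s_i\times s_a)^\top G_js_j,&i<a\le j,\\ (s_i\times s_a)^\top G_as_j+s_i^\top G_a(s_j\times s_a),&a>j.\end{cases} \tag{7}
$$

**Step 2: A special pose.** With right-angle twists, turning joint $i$ moves $s_{i+1}$ through all unit vectors perpendicular to $s_i$. We may therefore choose a pose where $s_1,s_2,s_3$ is a positively oriented orthonormal basis and $s_{i+3}=s_i$. Extend this pattern to define $s_{m+1}$, and take

$$G_t=s_ts_t^\top+w_t\,s_{t+1}s_{t+1}^\top,\qquad w_5=0,\quad w_t=1\ \ (t\ne5).$$

These matrices are diagonal. So (7) vanishes unless $i,j,a$ are distinct modulo 3.

For $i<j<t$ distinct modulo 3, put $\varepsilon=\det(s_i,s_j,s_t)$. Then (7) gives $\partial_iM_{jt}=0$, $\partial_jM_{it}=\varepsilon$ and $\partial_tM_{ij}=w_t$. Thus

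$$
C_{t;ij}=-\varepsilon,\qquad C_{j;it}=-w_t,\qquad C_{i;jt}=\varepsilon-w_t . \tag{8}
$$

Write $e_{ab}=dq_a\wedge dq_b$. On the first six coordinates, (8) reads

$$
\begin{aligned}
d\theta_1&=-e_{35}, & d\theta_2&=-e_{13}-e_{16}-2e_{46},\\
d\theta_3&=-e_{12}-e_{24}+e_{45}, & d\theta_4&=-e_{23}-e_{26},\\
d\theta_5&=e_{13}-e_{16}-e_{34}-e_{46},\quad & d\theta_6&=-e_{12}-e_{15}+e_{24}-e_{45}.
\end{aligned} \tag{9}
$$

These six forms are linearly independent. To see this, inspect the coefficients of $e_{35},e_{23},e_{34},e_{15},e_{13},e_{12}$ in turn.

**Step 3: Large rotors.** Take $r_i=L$ for $i\le6$ and $r_i=L^{i-5}$ for $i>6$. The coefficients $C_{l;ab}$ do not depend on $L$.

Suppose that $\mathcal D=0$ along a sequence $L\to\infty$. Then (6) has trace-free solutions of norm one, and a subsequence converges to a trace-free $J\ne0$ with all $F_{abc}=0$. Divide the identity $(MJ)_{la}=(MJ)_{al}$ by $r_l$ and pass to the limit. This gives

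$$
J_{la}=J_{al}\quad(l,a\le6),\qquad J_{la}=0\quad(l>\max\{a,6\}). \tag{10}
$$

Steps 4 and 5 show that such a $J$ is scalar, which is a contradiction.

**Step 4: The first six joints.** By (10), the twenty equations with $c\le6$ involve only the symmetric leading $6\times6$ block. Subtract a multiple of $I$ so that $J_{66}=0$. By (9), the equations split into four groups. The first three are

$$
\begin{aligned}
F_{256}&=J_{45}, & F_{235}&=-J_{12}-J_{45},\\
F_{134}&=-J_{15}-J_{24}+J_{45}, & F_{146}&=-2J_{12}-J_{15}+J_{24}+J_{45};\\[4pt]
F_{356}&=-J_{16}, & F_{236}&=J_{34}-J_{46},\\
F_{145}&=J_{13}-J_{16}+J_{46}, & F_{124}&=-J_{13}+J_{16}-J_{34}-J_{46};\\[4pt]
F_{125}&=J_{26}-J_{35}-J_{56}, & F_{245}&=J_{23}-J_{26}-J_{35}+J_{56},\\
F_{136}&=J_{23}-J_{26}+J_{35}+J_{56},\quad & F_{346}&=-2J_{23}-J_{35}-J_{56}.
\end{aligned}
$$

- The first group gives $J_{45}=J_{12}=0$, and then $J_{15}=J_{24}=0$.
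- In the second, $J_{16}=0$ and $F_{145}+F_{124}=-J_{34}$. So $J_{34}=J_{46}=J_{13}=0$.
- In the third, $F_{136}-F_{245}=2J_{35}$ and $F_{125}+F_{245}=J_{23}-2J_{35}$. So $J_{35}=J_{23}=0$, and then $J_{56}=J_{26}=0$.

Write $\delta_i=J_{ii}$ and $(x,y,z)=(J_{14},J_{25},J_{36})$. With $\delta_6=0$, the last group is

$$
\begin{aligned}
F_{156}&=\delta_5+y, & F_{456}&=\delta_5+2y+z,\\
F_{126}&=\delta_2-x+y-z, & F_{123}&=\delta_2-\delta_3-x-y-z,\\
F_{234}&=\delta_3-\delta_4-y-z, & F_{345}&=\delta_3-\delta_5+x-z,\\
F_{246}&=-2\delta_2+\delta_4-y-z,\quad & F_{135}&=-\delta_1+\delta_5-y+z.
\end{aligned}
$$

The first five equations give $\delta_5=z=-y$, $\delta_2=x-2y$ and $\delta_3=\delta_4=-2y$. Then $F_{345}=x$, so $x=0$. Next $F_{246}=2y$, so $y=0$. Finally $\delta_1=0$. By (10), the first six columns of $J$ vanish.

**Step 5: Further joints.** Let $c\ge7$, and suppose that the columns before $c$ vanish. Then

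$$F_{abc}=\sum_{l\le c}J_{lc}\,C_{l;ab}=0\qquad(a<b<c).$$

For $t\ge7$ and $l\le t$, the coefficient $C_{l;\,t-2,\,t-1}$ can be nonzero only if $l\equiv t\pmod 3$. By (8), it equals $1-w_{t-1}=0$ for such $l<t$, and $-1$ for $l=t$.

Taking $(a,b)=(t-2,t-1)$ for $t=c,c-1,\dots,7$ in turn gives $J_{cc}=\dots=J_{7c}=0$. The independence of the forms (9) gives $J_{lc}=0$ for $l\le6$. By induction, $J=0$ after the subtraction in Step 4, so the original $J$ was scalar. Hence $\mathcal D\ne0$ for large $L$.

**Step 6: Conclusion.** Fix this pose and these inertial parameters. Then $\mathcal D$ is a nonzero analytic function of the twists, independent of lengths and offsets. It vanishes only on a closed null set. The argument applies to each choice of signs of the right angles, so a product over the corresponding exceptional sets is not needed: we discard only twists at which $\mathcal D$ vanishes for all poses and all such purely rotational parameters. These form a closed null set containing no right-angle arm.

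For any other twists, and any lengths and offsets, $\mathcal D$ at a suitable pose is a nonzero polynomial in the inertial parameters. Off its zero set, $\mathcal D$ is a nonzero analytic function of $q$. This proves claim 1.

For claim 2, $M_{ii}$ is $r_i$ plus the moment of inertia of links $i,\dots,m$ about axis $i$. It never depends on $q_j$ for $j\le i$. For $j>i$, formula (7) gives $\partial_jM_{ii}=2(s_i\times s_j)^\top G_js_i$. With right-angle twists we can turn joint $j-1$ so that $s_j$ is not parallel to $s_i$, and then choose $G_j$ to make this nonzero. The same analyticity argument applies to each of these finitely many functions. ∎

### B.4 Proof of Theorem 3

#### Part 1

The proof is a dimension count on Taylor polynomials (jets), in the manner of Thom's transversality theorem (Golubitsky and Guillemin, 1973).

Suppose that $M\Lambda J_h$ is symmetric on an open set, and put $A=\Lambda J_h$. We treat two cases together.

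- In the *additive case*, $m\ge4$ and $\Lambda=I$.
- In the *state-dependent case*, $m\geq5$, $A$ is invertible, and we normalize $\lambda_1=1$.

We show that for almost every $P$, every such $A$ is scalar at every point. This gives rigidity by Fact 1, and strong rigidity because $J_h=\Lambda^{-1}A$.

The matrix $A$ is self-adjoint for the inner product $M$. So it is diagonalizable over $\mathbb R$, with $M$-orthogonal eigenspaces. If it is not scalar everywhere, pass to a point where the number $r\ge2$ of distinct eigenvalues is maximal. Near that point the multiplicities $m_1,\dots,m_r$ are constant. Call an $N$-jet of $M$ *bad* if it arises at such a point. Put

$$p=\binom{m+1}2,\qquad c=\sum_{i<j}m_im_j,\qquad \ell=\#\{i:m_i=1\},\qquad \nu_N=\binom{N+m}{m}.$$

The space of all $N$-jets of $M$ has dimension $p\nu_N$.

**Step 1: The linearized constraint.** The diagonalizable matrices with the given multiplicities form a submanifold. Its tangent space at $A$ consists of the $\dot A$ with $E_i\dot AE_i\in\mathbb RE_i$ for all $i$, where the $E_i$ are the spectral projections of $A$.

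Choose a covector $\xi$ with no zero entry and with $\xi^\top E_i\ne0$ for all $i$. Take linear coordinates $y$ with $dy_1=\xi$. Varying $\Lambda$ and $\partial_{y_1}h$ changes $A$ by $\Delta A+\eta\xi^\top$. Here $\eta\in\mathbb R^m$, and $\Delta$ is diagonal with $\Delta_{11}=0$. In the additive case, $\Delta=0$. Let $\kappa$ be the dimension of the space of pairs $(\Delta,\eta)$ with

$$
E_i(\Delta A+\eta\xi^\top)E_i\in\mathbb RE_i\quad\text{for all }i. \tag{11}
$$

We claim that $\kappa<c$.

Suppose first that $\Delta=0$ and $m_i\ge2$. The left side of (11) has rank at most one, so it vanishes, and $E_i\eta=0$. Hence the solutions with $\Delta=0$ form a space of dimension at most $\ell$.

In the additive case this gives $\kappa\le\ell$. If all eigenvalues are simple, then $c=\binom m2>m=\ell$. Otherwise $c\ge\max\{2\ell,1\}>\ell$.

In the state-dependent case, $\kappa\le\ell+m-1$. Suppose that all $m_i\le m-2$. Then

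$$2c-2m-2\ell=\sum_i\Big[m_i(m-m_i-2)-2\cdot\mathbf 1\{m_i=1\}\Big]\ge0,$$

because each term is nonnegative for $m\ge5$. So $\kappa<c$.

The remaining pattern is $(m-1,1)$, for which $c=m-1\ge4$ and $\ell=1$. Let $\mathcal V$ be the large eigenspace, whose eigenvalue is nonzero. By (11), there is a scalar $\beta$, linear in $(\Delta,\eta)$, such that $\Delta'=\Delta-\beta I$ maps $\mathcal V\cap\ker\xi$ into the other eigenline. Since $\mathcal V\cap\ker\xi$ has dimension $m-2$, the space $\ker\Delta'\cap\ker\xi$ has dimension at least $m-3$.

If $\Delta'$ had rank at least three, then $\ker\Delta'$ would be a nonzero coordinate subspace inside $\ker\xi$. This is impossible, as $\xi$ has no zero entry. So the matrices $\Delta'$ form a linear space of diagonal matrices of rank at most two. Such a space has dimension at most two. Since $\Delta'$ determines $\Delta$, we get $\kappa\le3<c$. The claim follows.

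**Step 2: Counting jets of $A$.** Apply the implicit function theorem to local defining equations of the submanifold. The variables are the components of $\partial_{y_1}h$ and, in the state-dependent case, $\lambda_2,\dots,\lambda_m$. All but $\kappa$ of them become smooth functions of the remaining $\kappa$ and of the derivatives $\partial_{y_j}h$, $j>1$. This holds near the given value of $(\Lambda,J_h)$, and countably many such neighborhoods cover all values.

Differentiate these relations, and induct on the number of $y_1$-derivatives. It follows that the $N$-jet of $A$ is a smooth function of two sets of data:

- the $(N+1)$-jets of the $\kappa$ unconstrained functions;
- the $(N+1)$-jet of the restriction of $h$ to the hyperplane $y_1=\text{const}$.

These data consist of $\kappa\nu_N+O(N^{m-1})$ numbers.

**Step 3: Counting jets of $M$.** For matrices $A$ near a fixed $A_0$, the spectral projections $E_i(A)$ onto the eigenvalue clusters are smooth. The matrix $\Gamma(A)=\sum_iE_i(A)E_i(A_0)$ is invertible, and maps the eigenspaces of $A_0$ onto those of $A$.

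By orthogonality, $\Gamma(A)^\top M\,\Gamma(A)$ is block diagonal with respect to the eigenspaces of $A_0$. It therefore lies in a fixed linear space of dimension $p-c$. So the bad jets are covered by countably many smooth images of open sets of dimension at most

$$(p-c+\kappa)\nu_N+O(N^{m-1})\ \le\ (p-1)\nu_N+O(N^{m-1}).$$

Since $\nu_N$ grows like $N^m$, we can fix $N=N(m)$ so that this is less than $p\nu_N-m$.

**Step 4: Avoiding bad jets.** Given $q$ and a jet, there is a unique $P$ of degree at most $N$ such that $M_0+P$ has that jet at $q$. It depends smoothly on both. Hence the $P$ for which $M_0+P$ has a bad jet somewhere lie in countably many smooth images of open sets of dimension less than $p\nu_N$. They form a null set. ∎

#### Part 2

By Proposition 2(1), it suffices to find a local diffeomorphism $\phi$ with a nondiagonal Jacobian near $I$, and a $\Lambda$ near $I$, such that $M\Lambda J_\phi$ is symmetric. For $m\le3$ we take $\Lambda=I$ and $\phi=q+\epsilon h$, where $h$ is any solution of (2) with a nondiagonal Jacobian.

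We use the Cauchy–Kovalevskaya theorem in the following form. An analytic first-order system, solved for the derivatives transverse to a hyperplane, has a local analytic solution for any analytic data on that hyperplane.

**Case $m\le3$.** Assume that no off-diagonal entry of $M(q_0)$ vanishes.

Suppose first that $\theta_1\wedge d\theta_1=0$ near $q_0$, which is automatic for $m=2$. By the Frobenius theorem, $\theta_1=g\,d\psi$ locally. Then $h=(\psi,0,\dots,0)$ solves (2), and $\partial_2\psi\ne0$.

Otherwise $m=3$, and we work at a point near $q_0$ where $\theta_1\wedge d\theta_1\ne0$. Put $\alpha=\sum_ih_i\theta_i$. Equation (2) is equivalent to $d\alpha=\sum_ih_i\,d\theta_i$. In vector notation this is $\operatorname{curl}\alpha=R\alpha$ for an analytic matrix $R$, and $\theta_1^\top R\theta_1=\theta_1\cdot\operatorname{curl}\theta_1\ne0$. Rotate the coordinates so that $R_{33}\ne0$, and put $v=\operatorname{curl}\alpha-R\alpha$.

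The three equations $v_1=v_2=\operatorname{div}(R\alpha)=0$ can be solved for $\partial_3\alpha$. They imply $\partial_3v_3=\operatorname{div}v=0$. On the initial plane, prescribe $\alpha_1$ and $\alpha_2$ arbitrarily, and determine $\alpha_3$ from $v_3=0$. We obtain an infinite-dimensional space of germs of solutions of (2).

A solution with diagonal Jacobian satisfies $M_{ab}(J_{bb}-J_{aa})=0$. By Fact 1, such solutions form a space of dimension four. So some solution has a nondiagonal Jacobian.

**Case $m=4$.** Let $\xi=(1,1,1,1)$. Consider the six equations $M\Lambda J_\phi=(M\Lambda J_\phi)^\top$ at $q_0$ and at $\Lambda=J_\phi=I$. Their derivative in $(\lambda_2,\lambda_3,\lambda_4,\partial_{y_1}\phi)$ is

$$(\Delta,\eta)\mapsto\sum_{a<b}M_{ab}(\Delta_{bb}-\Delta_{aa})\,e_{ab}+(M\eta)\wedge\xi .$$

Suppose that $M(q_0)$ is tridiagonal with nonzero off-diagonal entries. The first term then ranges over $\operatorname{span}(e_{12},e_{23},e_{34})$. The second ranges over the three-dimensional space of forms with coefficients $\zeta_a-\zeta_b$, $\zeta\in\mathbb R^4$. The two spaces meet only in zero, since vanishing of the coefficients $13$, $14$ and $24$ forces $\zeta$ to be constant. So the derivative is onto for this matrix, and hence for all $M(q_0)$ outside a proper algebraic set.

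The analytic implicit function theorem now solves the equations for the three $\lambda_i$ and three components of $\partial_{y_1}\phi$. Set the fourth component of $\phi$ equal to the corresponding coordinate. What remains is a Cauchy–Kovalevskaya system for the other three.

Choose affine initial data close to the identity whose linear part is not the restriction of a diagonal matrix to $\ker\xi$. The resulting $\phi$ and $\Lambda$ have the required properties on a small ball around $q_0$. ∎
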